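# A Short Proof and a Correction of a Convergence Theorem for an Inertial Viscosity Algorithm in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Sae-jia and Suantai stated a strong convergence theorem for an inertial viscosity algorithm, assuming of the inertial tolerance $\eta_n$ only that it tends to zero. That statement is false, even on the real line. Under their remaining hypotheses we prove the sharp bound $\limsup\|x_n-u\|\le(1-k)^{-1}\limsup\eta_n/\gamma_n$, where $u$ is the intended limit, $k$ the contraction constant and $\gamma_n$ the viscosity parameter. Strong convergence follows when $\eta_n/\gamma_n\to0$. The proof rests on one descent inequality. It needs no preliminary bound on the iterates, no lemma on real sequences and no division into monotone and nonmonotone cases. We also obtain convergence when $\eta_n/\gamma_n$ is bounded and the inertial coefficients stay below a constant less than one.

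**MSC:** 47H09; 47H10; 47J25

**Keywords:** viscosity approximation; inertial algorithm; nonexpansive mappings; common fixed point; bi-level optimization

## 1. Introduction

Many problems in convex optimization ask for a particular fixed point of a nonexpansive mapping. In what follows, $H$ is a real Hilbert space and $F(T)$ is the fixed point set of a mapping $T:H\to H$.

In 1967, Halpern [1] obtained strong convergence by pulling each iterate slightly towards a given point. Moudafi [2] replaced that point by a contraction $f$, which gives the viscosity method
$$x_{n+1}=\gamma_nf(x_n)+(1-\gamma_n)Tx_n. \tag{1.1}$$
Aoyama and Kohsaka [3] and Aoyama and Toyoda [4] proved general theorems in which $T$ is replaced by a sequence of mappings. Sabach and Shtern [5] applied (1.1) to convex bi-level optimization.

Following Polyak [6], one may take each step from the extrapolated point
$$y_n=x_n+\theta_n(x_n-x_{n-1}). \tag{1.2}$$
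Shehu, Vuong and Zemkoho [7] and Tan, Zhou and Li [8] combined (1.2) with viscosity methods, requiring $\|y_n-x_n\|=o(\gamma_n)$.

In 2023, Sae-jia and Suantai [9] proposed Algorithm 1 below, in which $\|y_n-x_n\|$ is capped by a tolerance $\eta_n$. Their main result, [9, Theorem 3.1], asserts strong convergence with no condition on the tolerance except $\eta_n\to0$. **This cannot be proved as printed, because it is false:** in Example 3.3 all its hypotheses hold and $x_n=\sqrt n$. The proof in [9] treats
$$\tau=\sup_n\frac{1-(1-k)\alpha_n\gamma_n}{\gamma_n}$$
as a finite constant, although $\gamma_n\to0$ forces $\tau=\infty$. That argument needs $\|y_n-x_n\|=o(\gamma_n)$. Our Theorem 3.1 gives convergence under this condition and adds no other hypothesis. Without the condition, it gives a sharp bound on the limiting error.

The corrected convergence statement is of a known type, and our main contribution is its proof. The established argument, found in [4, 9] and recently in [10], first bounds the iterates and derives a recursion for their squared distance to the limit. It then treats nonmonotone behavior of that distance by Maingé's index construction [11], and the remaining case by Xu's lemma [12] or its proof. The shortest versions known to us, such as [8], move these last two steps into a lemma on real sequences like those of Saejung and Yotkaew [13] or He and Yang [14].

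We show instead that every sufficiently late step either ends in a prescribed ball about the limit or gains a fixed multiple of $\gamma_n$. Since $\sum\gamma_n=\infty$, the iterates enter the ball and stay there, provided the inertial term is smaller than the gain. The idea of examining only the indices at which descent fails comes from [11, 13, 14]. Here the failure itself supplies boundedness, and it can occur only finitely often, so no further case remains.

Section 2 contains the one standard lemma that we need, with its proof. Section 3 gives the main theorem and the counterexample. Section 4 treats the control sequences used in the experiments of [9] and the bi-level problem, and Section 5 concludes.

## 2. Preliminaries

A mapping is *nonexpansive* if it is $1$-Lipschitz, and a *$k$-contraction* if it is $k$-Lipschitz with $k<1$.

**Definition 2.1.** A sequence $\{T_n\}$ satisfies *NST-condition (I) with $T$* if $w_n-Tw_n\to0$ for every bounded sequence $\{w_n\}$ with $w_n-T_nw_n\to0$.

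We work throughout in the setting of [9]:

**(A)** The mappings $T,T_n:H\to H$ are nonexpansive, $\emptyset\ne F(T)\subset\bigcap_nF(T_n)$, and $\{T_n\}$ satisfies NST-condition (I) with $T$. The mapping $f:H\to H$ is a $k$-contraction with $k\in(0,1)$.

The set $F(T)$ is closed and convex, so the metric projection $P_{F(T)}$ is defined. Let $u$ be the unique fixed point of the contraction $P_{F(T)}f$. The characterization of projections gives
$$\langle f(u)-u,\,p-u\rangle\le0\qquad\text{for all }p\in F(T). \tag{2.1}$$
For nonnegative weights $\lambda_1,\lambda_2,\lambda_3$ with sum $1$, expanding the squares gives
$$\Big\|\sum_i\lambda_iw_i\Big\|^2=\sum_i\lambda_i\|w_i\|^2-\sum_{i<j}\lambda_i\lambda_j\|w_i-w_j\|^2. \tag{2.2}$$

The following lemma is standard. Its proof combines the padding device in [4, Lemma 2.11] with Opial's argument for demiclosedness [15].

**Lemma 2.2.** *Assume* (A). *Let $J\subset\mathbb N$ be infinite and let $\{w_n\}_{n\in J}$ be bounded, with $w_n-T_nw_n\to0$ along $J$. Then $\limsup_{n\in J}\langle f(u)-u,w_n-u\rangle\le0$.*

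*Proof.* Put $w_n=u$ for $n\notin J$. The NST-condition gives $w_n-Tw_n\to0$. Choose a subsequence in $J$ that realizes the upper limit and converges weakly to some $p$. Along it,
$$\|p-Tp\|^2+2\langle w_n-p,p-Tp\rangle=\|w_n-Tp\|^2-\|w_n-p\|^2\le o(1),$$
because $\|w_n-Tp\|\le\|w_n-Tw_n\|+\|w_n-p\|$. Hence $p=Tp$, and (2.1) applies. ∎

## 3. Main Results

Let $\{\eta_n\},\{\mu_n\}\subset(0,\infty)$ and $\{\alpha_n\},\{\beta_n\},\{\gamma_n\}\subset(0,1)$.

**Algorithm 1** ([9]). Choose $x_0,x_1\in H$. For $n\ge1$, let
$$\theta_n=\min\Big\{\mu_n,\frac{\eta_n\alpha_n}{\|x_n-x_{n-1}\|}\Big\},$$
with $\theta_n=\mu_n$ if $x_n=x_{n-1}$, and let
$$\begin{cases}
y_n=x_n+\theta_n(x_n-x_{n-1}),\\
z_n=\gamma_nf(y_n)+(1-\gamma_n)T_ny_n,\\
x_{n+1}=(1-\alpha_n-\beta_n)y_n+\alpha_nT_nz_n+\beta_nT_ny_n.
\end{cases}$$

In [9, Theorem 3.1], the convergence $x_n\to u$ is asserted under (A) and the following conditions, in which $a,b,c$ are constants:

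- **(C1)** $\eta_n\to0$;
- **(C2)** $\gamma_n\to0$ and $\sum_n\gamma_n=\infty$;
- **(C3)** $0<a<\alpha_n$;
- **(C4)** $0<b<\beta_n<\alpha_n+\beta_n<c<1$.

**Theorem 3.1.** *Assume* (A) *and* (C2)–(C4). *Let $\{x_n\}$ be generated by Algorithm 1, and put*
$$L=\limsup_{n\to\infty}\frac{\|y_n-x_n\|}{\alpha_n\gamma_n}\in[0,\infty].$$
*Then*
$$\limsup_{n\to\infty}\|x_n-u\|\le\frac{L}{1-k}\le\frac1{1-k}\limsup_{n\to\infty}\frac{\eta_n}{\gamma_n}. \tag{3.1}$$
*In particular, $\{x_n\}$ converges strongly to $u=P_{F(T)}f(u)$ if $\|y_n-x_n\|=o(\gamma_n)$, and hence if $\eta_n/\gamma_n\to0$.*

*Proof.* Translate so that $u=0$, and put $v=f(0)$. Then $\|T_ny\|\le\|y\|$ and $\|f(y)-v\|\le k\|y\|$ for all $y$, so
$$\|z_n-\gamma_nv\|\le(1-(1-k)\gamma_n)\|y_n\|.$$
Let $e_n=z_n/\|z_n\|$, with $e_n=0$ if $z_n=0$. Taking the inner product of $z_n-\gamma_nv$ with $e_n$ gives
$$\|z_n\|\le\|y_n\|-\gamma_nh_n,\qquad\text{where } h_n=(1-k)\|y_n\|-\langle v,e_n\rangle\ge-\|v\|.$$
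Applying the triangle inequality and (2.2), respectively, to the formula for $x_{n+1}$, we obtain
$$\|x_{n+1}\|\le\|y_n\|-\alpha_n\gamma_nh_n, \tag{3.2}$$
$$\|x_{n+1}\|^2+b(1-c)\|y_n-T_ny_n\|^2\le(\|y_n\|+\gamma_n\|v\|)^2. \tag{3.3}$$

We claim that, whenever $0<\sigma<(1-k)R$,
$$\|x_{n+1}\|\le\max\{R,\ \|y_n\|-\sigma\alpha_n\gamma_n\}\qquad\text{for all large }n. \tag{3.4}$$
Suppose that the inequality fails on an infinite set $J$, and take limits along $J$. By (3.2), $h_n<\sigma$ on $J$. Thus $(1-k)\|y_n\|<\sigma+\|v\|$, so $\{y_n\}_{n\in J}$ is bounded. On $J$ we also have
$$\max\{R,\ \|y_n\|-\sigma\gamma_n\}<\|x_{n+1}\|\le\|y_n\|+\gamma_n\|v\|.$$
Hence $\liminf\|y_n\|\ge R$ and $\|x_{n+1}\|-\|y_n\|\to0$. Now (3.3) gives $y_n-T_ny_n\to0$, and so $z_n-y_n\to0$. Therefore $\liminf\|z_n\|\ge R$ and, by Lemma 2.2, $\limsup\langle v,z_n\rangle\le0$. It follows that $\limsup\langle v,e_n\rangle\le0$, whence
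$$\liminf h_n\ge(1-k)R>\sigma.$$
This contradiction proves (3.4).

We may assume $L<\infty$. Given $R>L/(1-k)$, choose $L<\ell<\sigma<(1-k)R$. For large $n$ we have $\|y_n\|\le\|x_n\|+\ell\alpha_n\gamma_n$, so (3.4) yields
$$\|x_{n+1}\|\le\max\{R,\ \|x_n\|-(\sigma-\ell)\alpha_n\gamma_n\}. \tag{3.5}$$
Since $\sum_n\alpha_n\gamma_n=\infty$, the norms cannot stay above $R$. Once they are at most $R$, (3.5) keeps them so. This proves the first inequality in (3.1). The second follows from $\|y_n-x_n\|\le\eta_n\alpha_n$. ∎

**Remark 3.2.** The proof of (3.4) does not use how $y_n$ was chosen, so it also handles summable tolerances. If $\sum_n\eta_n<\infty$, then iterating (3.4) from any large $N$ gives
$$\|x_{n+1}\|\le\max\Big\{R,\ \|x_N\|-\sigma\sum_{j=N}^n\alpha_j\gamma_j\Big\}+\sum_{j=N}^n\eta_j.$$
Letting $n\to\infty$, then $N\to\infty$ and $R\to0$, shows that $x_n\to u$ in this case too.

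We next show that (C1) does not suffice and that (3.1) is sharp.

**Example 3.3.** Fix $k\in(0,1)$ and take
$$H=\mathbb R,\quad T_n=T=I,\quad f(x)=kx,\quad \alpha_n=\tfrac12,\quad\beta_n=\tfrac14,\quad\gamma_n=\tfrac1{n+1}.$$
Then (A) and (C2)–(C4) hold, and $u=0$. The update is $x_{n+1}=(1-\delta_n)y_n$, where $\delta_n=\frac{1-k}{2(n+1)}$.

Given any sequence $0\le p_0<p_1<\cdots$, put
$$\varepsilon_n=p_{n+1}-p_n+\frac{\delta_n}{1-\delta_n}\,p_{n+1},\qquad \eta_n=2\varepsilon_n,\qquad\mu_n=\frac{\varepsilon_n}{p_n-p_{n-1}}.$$
Start from $x_0=p_0$ and $x_1=p_1$. By induction, $\theta_n=\mu_n$, $y_n=p_n+\varepsilon_n=p_{n+1}/(1-\delta_n)$ and $x_{n+1}=p_{n+1}$.

**(a)** For $p_n=\sqrt n$ we get $\eta_n\sim(2-k)/\sqrt n$ and $\mu_n\to2-k$. Every hypothesis of [9, Theorem 3.1] holds, and $\{\mu_n\}$ is even bounded, yet $x_n\to\infty$.

**(b)** For $p_n=rn/(n+1)$ with $r>0$ we get $L=\lim\eta_n/\gamma_n=(1-k)r$ and $x_n\to r\ne u$. Again (C1) holds, and both inequalities in (3.1) are equalities. So no positive upper bound on $\limsup\eta_n/\gamma_n$, however small, guarantees convergence to $u$ under (A) and (C1)–(C4).

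## 4. Application

In the classification experiments of [9], $\gamma_n=1/(33n)$, $\eta_n=33\cdot10^{20}/n$, and $\mu_n$ is a constant at most $0.9$. The ratio $\eta_n/\gamma_n$ is then a positive constant, so Theorem 3.1 gives only a bound on the error. The next result, which is not needed for Section 3, covers these control sequences. Its use of the positive parts of successive differences follows Alvarez and Attouch [16]. We write $t^\pm=\max\{\pm t,0\}$.

**Theorem 4.1.** *Assume* (A) *and* (C2)–(C4). *If $\mu:=\sup_n\mu_n<1$ and $\eta_n\le C\gamma_n$ for some constant $C$, then the sequence generated by Algorithm 1 converges strongly to $u$.*

*Proof.* Take $u=0$, and put
$$s_n=\|x_n\|^2,\qquad\Delta_n=s_n-s_{n-1},\qquad d_n=\|x_n-x_{n-1}\|.$$
By Theorem 3.1, $\{x_n\}$ is bounded. Also $y_n-x_n\to0$, and hence $z_n-T_ny_n\to0$. Since
$$\|T_nz_n-y_n\|\le\|z_n-y_n\|+\|T_ny_n-y_n\|,$$
we get $d_{n+1}\le2\|y_n-T_ny_n\|+o(1)$. With $\kappa=b(1-c)/4$, inequality (3.3) therefore gives
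$$\kappa d_n^2\le-\Delta_n+o(1). \tag{4.1}$$
In particular, $\Delta_n^+\to0$.

Fix $R>0$, and set $\sigma=(1-k)R/2$ and $\delta=a\sigma R$. Define
$$q_n=\frac{\mu}{1-\mu}\Delta_n^++\frac12\Delta_n^-,\qquad V_n=s_n+q_n.$$
We show that, for large $n$,
$$V_{n+1}\le\max\{3R^2,\ V_n-\delta\gamma_n/2\}. \tag{4.2}$$

If $s_{n+1}\le R^2$, then $\Delta_{n+1}^-\le s_n\le V_n$ gives $V_{n+1}\le R^2+V_n/2+o(1)$. For large $n$ this is at most the average of the two terms in the maximum.

If $s_{n+1}>R^2$, then (3.4) gives
$$s_{n+1}+2\delta\gamma_n\le\|y_n\|^2=s_n+\theta_n\Delta_n+\theta_n(1+\theta_n)d_n^2.$$
By $\theta_nd_n\le C\gamma_n$, (4.1) and $\gamma_n\to0$, for large $n$ we have
$$\theta_n(1+\theta_n)d_n^2\le2C\gamma_nd_n\le\frac\delta2\gamma_n+\frac{2C^2}{\delta}\gamma_nd_n^2\le\delta\gamma_n+\frac{1-\mu}2\Delta_n^-.$$
Thus $\Delta_{n+1}\le(1-\mu)q_n-\delta\gamma_n$, and
$$V_{n+1}-s_n=\max\Big\{\frac{\Delta_{n+1}}{1-\mu},\frac{\Delta_{n+1}}2\Big\}\le q_n-\frac{\delta\gamma_n}2.$$
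This proves (4.2). Arguing as after (3.5), we get $s_n\le V_n\le3R^2$ for large $n$. Since $R$ is arbitrary, $x_n\to0$. ∎

We now consider the bi-level problem of minimizing $\omega$ over $X^*=\operatorname{argmin}(\varphi+g)$, where $X^*$ is assumed nonempty. The functions are as follows:

- $\varphi:\mathbb R^m\to\mathbb R$ is convex, with $K$-Lipschitz gradient;
- $g:\mathbb R^m\to(-\infty,\infty]$ is proper, convex and lower semicontinuous;
- $\omega:\mathbb R^m\to\mathbb R$ is $\rho$-strongly convex, with $K_\omega$-Lipschitz gradient.

**Corollary 4.2.** *Let $\lambda_n,\lambda\in(0,2/K)$ with $\lambda_n\to\lambda$, and let $0<t<2/(K_\omega+\rho)$. Run Algorithm 1 with*
$$T_n=\operatorname{prox}_{\lambda_ng}(I-\lambda_n\nabla\varphi),\qquad f=I-t\nabla\omega,$$
*under* (C2)–(C4). *Suppose either that $\eta_n=o(\gamma_n)$, or that $\eta_n=O(\gamma_n)$ and $\sup_n\mu_n<1$. Then $\{x_n\}$ converges to the minimizer of $\omega$ over $X^*$.*

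*Proof.* Put $T=\operatorname{prox}_{\lambda g}(I-\lambda\nabla\varphi)$. Under these hypotheses, $T_n$ and $T$ are nonexpansive with fixed point set $X^*$ [17], $\{T_n\}$ satisfies NST-condition (I) with $T$ [18], and $f$ is a contraction [5]. So (A) holds, and $x_n\to u$ by Theorem 3.1 or Theorem 4.1. Inequality (2.1) becomes $\langle\nabla\omega(u),p-u\rangle\ge0$ for all $p\in X^*$, which is the optimality condition for $u$. ∎

Some condition beyond (C1) is needed here as well. Example 3.3 is the case $\varphi=g=0$, $\omega(x)=x^2/2$, $t=1-k$, so it also contradicts [9, Theorem 3.2] as printed.

## 5. Conclusion

The main theorem of [9] fails under $\eta_n\to0$ alone. With its other hypotheses unchanged, it holds when $\eta_n=o(\gamma_n)$, and the limiting error always obeys the sharp bound (3.1). Both facts follow from the descent inequality (3.4), which requires only weak compactness and elementary Hilbert space geometry. The same inequality yields convergence when $\sum_n\eta_n<\infty$, and when $\eta_n=O(\gamma_n)$ and $\sup_n\mu_n<1$. We have not determined whether (C1)–(C4) together with $\sup_n\mu_n<1$ suffice in general.
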